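# Conditional Empirical Processes by Poissonization and Skorokhod Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the Brownian bridge approximations of Horváth and Yandell for the kernel and nearest-neighbor conditional empirical processes at a fixed point, under their smoothness and bandwidth conditions. The only Gaussian coupling used is the Skorokhod embedding of independent real random variables. For the kernel process we obtain their rate when the kernel has an absolute moment of order $1/2$. For heavier tails we obtain an additional term, and an example shows that their statement is false without a correction. For compactly supported kernels and bandwidths $n^{-\mu}$, $0<\mu<1/3$, the same method yields their functional laws of the iterated logarithm.

## 1. Introduction

We give a simpler proof of the main results of Horváth and Yandell [12], their Theorems 3.1 and 4.1, which approximate two conditional empirical processes by Brownian bridges. Their functional law of the iterated logarithm, Theorem 5.1, follows from the same lemma. Our three theorems carry the same numbers as theirs.

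The kernel estimator goes back to Nadaraya [16] and Watson [23], and the nearest-neighbor (NN) estimator to Yang [24] and Stute [21, 22]. The proofs in [12] rest on Borisov's [2] approximation of the bivariate empirical process. The NN case also uses the Komlós–Major–Tusnády theorem [15] and a moment inequality for degenerate $U$-statistics [7], and the law of the iterated logarithm requires a further, three-parameter approximation.

Later work has been more general. Einmahl and Mason [10] obtained strong approximations and compact laws of the iterated logarithm for local empirical processes indexed by functions. Rio [18] and Cattaneo and Yu [5] developed multivariate dyadic couplings, which can give better rates under their own conditions. Cattaneo, Masini, and Underwood [4] use couplings of Yurinskii type, and Portier [17] proves weak convergence of NN processes under entropy conditions. We use none of these results.

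Let $(Y_i,X_i)$, $i\ge1$, be independent copies of a vector $(Y,X)$ with continuous distribution function $F(y,u)$ and marginals $H(y)$ and $G(u)$. Put
$$h(y,u)=\frac{\partial}{\partial u}F(y,u),\qquad g(u)=h(\infty,u)=G'(u),\qquad m(y\mid u)=\frac{h(y,u)}{g(u)}.$$
The point $x$ is fixed, and we write $m(y)=m(y\mid x)$. For a kernel $K$ and a bandwidth $a=a_n$ let
$$h_n(y)=\frac1{na}\sum_{i=1}^n K\Big(\frac{x-X_i}{a}\Big)I\{Y_i\le y\},\qquad h_{(n)}(y)=Eh_n(y),$$
and let $g_n=h_n(\infty)$, $g_{(n)}=h_{(n)}(\infty)$. The kernel estimator is $m_n=h_n/g_n$, and its centering is $m_{(n)}=h_{(n)}/g_{(n)}$. The NN estimator and its centering are
$$k_n(y)=\frac{\sum_{i\le n}K\big((G_n(x)-G_n(X_i))/a\big)I\{Y_i\le y\}}{\sum_{i\le n}K\big((G_n(x)-G_n(X_i))/a\big)},$$
$$k_{(n)}(y)=\frac1a E\Big[K\Big(\frac{G(x)-G(X)}a\Big)I\{Y\le y\}\Big],$$
where $G_n$ is the empirical distribution function of $X_1,\dots,X_n$. A ratio with zero denominator is read as $0$. The processes to be approximated are
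$$\beta_n=(na)^{1/2}(m_n-m_{(n)}),\qquad \gamma_n=(na)^{1/2}(k_n-k_{(n)}).$$

Since $x$ is fixed, the kernel values are only weights attached to the $Y_i$, and no process indexed by $(y,u)$ is needed. If the sample size is made Poisson, the weighted sum has independent increments in $y$ and can be embedded in one Wiener process. Changing the sample size affects about $n^{1/2}$ weights of mean size $O(a)$, so the triangle inequality suffices to undo it. The NN weights depend on the $X_i$ alone, so conditioning on these replaces the $U$-statistics by sums of independent variables.

The ingredients are classical. Poissonization is due to Kac [13], and Deheuvels and Mason [6] used it for local empirical processes. The Skorokhod embedding was applied to the ordinary empirical process by Brillinger [3] and to sums of concomitants by Bhattacharya [1]. Replacing $G_n$ by $G$ in the NN weights is the starting point of [21] and [12]. The subsequence arguments of Section 5 follow Strassen [20].

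Section 2 collects the tools. Sections 3 and 4 treat $\beta_n$ and $\gamma_n$, and Section 5 finds their limit points.

We write $\|\cdot\|$ for the supremum norm, with $y$ ranging over $[-\infty,\infty]$. The letter $C$ denotes constants that do not depend on $n$, and $n$ is always large. The notation
$$\xi_n\preceq b_n\quad\text{means}\quad P\{|\xi_n|>Cb_n\}\le Cn^{-2}.$$
Finitely many such relations may be added and multiplied. As in [12], the probability space is enlarged when necessary (cf. Kallenberg [14, Theorem 6.10]).

## 2. Preliminaries

The first tool is Bernstein's inequality.

**Theorem A.** *Let $S$ be a sum of independent random variables bounded in absolute value by $M$, and let $\operatorname{Var}S\le s^2$. Then*
$$P\{|S-ES|>t\}\le2\exp\big(-t^2/(2s^2+2Mt)\big),\qquad t>0.$$

A Poisson variable is a limit of binomial ones, so the inequality also holds for it, with $M=1$ and $s^2=ES$. In either case, outside an event of probability at most $2n^{-3}$,
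$$|S-ES|\le C\big(s(\log n)^{1/2}+M\log n\big).\tag{2.1}$$
For nonnegative summands we may take $s^2=M\,ES$, and (2.1) gives
$$S\le C(ES+M\log n).\tag{2.2}$$

The second tool is the embedding of Skorokhod [19, Chap. 7]. For the moment bound see also Hall and Heyde [11, Theorem A.1].

**Theorem B.** *Let $\xi_1,\dots,\xi_n$ be independent with mean zero and finite moments of order $24$. There are a standard Wiener process $W$ and independent nonnegative variables $\tau_1,\dots,\tau_n$ such that, for all $j\le n$,*
$$\xi_1+\dots+\xi_j=W(\tau_1+\dots+\tau_j),\qquad E\tau_j=E\xi_j^2,\qquad E\tau_j^{12}\le CE\xi_j^{24},$$
*where $C$ is absolute.*

The reflection principle gives
$$P\Big\{\sup_{t\le b}|W(t)|>\lambda(2b)^{1/2}\Big\}\le2e^{-\lambda^2}.\tag{2.3}$$
Covering $[0,Cn]$ by $O(n)$ intervals of length $b\ge1$, we deduce
$$\sup\{|W(s)-W(t)|:\ 0\le s,t\le Cn,\ |s-t|\le b\}\preceq(b\log n)^{1/2}.\tag{2.4}$$

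The last tool is needed only in Section 5. Let $\mathbf S$ be the compact set of absolutely continuous functions $f$ on $[0,1]$ with $f(0)=0$ and $\int_0^1(f')^2\le1$.

**Theorem C.** *Let $\delta>0$, and let $f\in\mathbf S$ satisfy $\int_0^1(f')^2<1$. For all large $L$, in the supremum norm on $[0,1]$,*
$$P\{\operatorname{dist}((2L)^{-1/2}W,\mathbf S)\ge\delta\}\le e^{-(1+\delta)L},\qquad P\{\|(2L)^{-1/2}W-f\|<\delta\}\ge e^{-L}.$$

These are cases of Schilder's theorem [8, Theorem 5.2.3]. For the first, note that $\operatorname{dist}(\varphi,\mathbf S)\ge\delta$ and $\varphi(0)=0$ force $\int_0^1(\varphi')^2\ge(1+\delta)^2$.

## 3. Kernel Type Estimator

Our conditions are
$$g(x)>0,\tag{3.1}$$
$$h(y,u),\quad \frac{\partial}{\partial u}h(y,u)\quad\text{and}\quad g'(u)\quad\text{are bounded},\tag{3.2}$$
$$K\text{ is bounded and integrable},\qquad\int K(u)\,du=1,\qquad\int|u|K^2(u)\,du<\infty,\tag{3.3}$$
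$$a_n\log n\to0,\qquad na_n^3(\log n)^{-6}\to\infty.\tag{3.4}$$
They follow from conditions (3.1)–(3.9) of [12]. We do not need $K$ to be nonnegative or of bounded variation. If $K$ has bounded support, (3.2) is required only for $u$ near $x$, since no other values of $u$ enter the proof.

Under (3.2) the density $g$ is bounded. Also, $h(\cdot,x)$ is the uniform limit of $(F(\cdot,x+\delta)-F(\cdot,x))/\delta$ as $\delta\downarrow0$, so $m$ is a continuous distribution function. Put
$$\kappa=\int K^2(u)\,du,\qquad\sigma=(\kappa/g(x))^{1/2},\qquad\rho_n=\|h_{(n)}-h(\cdot,x)\|,$$
$$\varepsilon_n=\big(a^{1/2}+n^{-1/6}a^{-1/2}\big)(\log n)^{1/2}.$$
By (3.4), $\varepsilon_n\to0$. Since $h_{(n)}(y)=\int K(u)h(y,x-au)\,du$, we also have
$$\rho_n\le C\int\min(1,a|u|)\,|K(u)|\,du\to0.\tag{3.5}$$

**Theorem 3.1.** *Under (3.1)–(3.4) there are Brownian bridges $B_n$ such that*
$$\|\beta_n-\sigma B_n\circ m\|\preceq\varepsilon_n+\rho_n(\log n)^{1/2}.\tag{3.6}$$
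*If $\rho_n=O(a_n^{1/2})$, and in particular if $\int|u|^{1/2}|K(u)|\,du<\infty$, then*
$$P\Big\{\sup_y|\beta_n(y)-\sigma B_n(m(y\mid x))|>C\varepsilon_n\Big\}\le Cn^{-2}.\tag{3.7}$$

The rate stated in [12] is $(a\log n)^{1/2}+n^{-1/6}a^{-1/2}\log n$, which is at least $\varepsilon_n$. It has no term in $\rho_n$ because formula (3.11) of [12] asserts that $\rho_n=O(a_n)$. Whenever that assertion is true, (3.7) contains their theorem. It does not follow from their hypotheses, however, and Example 3.1 shows that their conclusion can then fail.

Their strong law needs no correction. It follows from (3.5), (3.6), the bound $P\{\|B_n\|>t\}\le2e^{-2t^2}$, and the Borel–Cantelli lemma.

**Corollary 3.1.** *Under (3.1)–(3.4), $\limsup_n(\log n)^{-1/2}\|\beta_n\|\le2^{-1/2}\sigma$ almost surely.*

Theorem 3.1 rests on one lemma about weighted sums. Set
$$\Delta_n=(na)^{1/2}\varepsilon_n=(n^{1/2}a+n^{1/3})(\log n)^{1/2}.$$
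Since $H$ is continuous, we can choose $-\infty=y_0<y_1<\dots<y_n=\infty$ with $H(y_j)=j/n$. We call the intervals $(y_{j-1},y_j]$ *cells*.

**Lemma 3.1.** *Let $0<a\le1$ and $1\le p\le n$. Let $w_i=w(X_i)$ satisfy $|w_i|\le M$ and $E|w_i|\le Ma$, and put*
$$Z(y)=\sum_{i=1}^pw_iI\{Y_i\le y\}-pE[w_1I\{Y_1\le y\}].$$
*Let $v\ge0$ be a function with $|v(y)-pE[w_1^2I\{Y_1\le y\}]|\le Mna^2$ for all $y$. Then there is a Wiener process $W$ such that*
$$\|Z-W\circ v\|\preceq\Delta_n,$$
*with constants depending only on $M$.*

*Proof.* Let $N$ be Poisson with mean $p$ and independent of the observations, and define
$$Z^\circ(y)=\sum_{i=1}^Nw_iI\{Y_i\le y\}-pE[w_1I\{Y_1\le y\}].$$
By (2.1), $|N-p|\le q:=C(n\log n)^{1/2}$ outside an event of probability at most $2n^{-3}$. In that case $\|Z-Z^\circ\|\le\sum_{|i-p|\le q}|w_i|$. This sum has mean at most $(2q+1)Ma$, so (2.2) yields
$$\|Z-Z^\circ\|\preceq qa+\log n\le C\Delta_n.\tag{3.8}$$

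The points $(Y_i,X_i)$, $i\le N$, form a Poisson process. Hence the increments $\xi_j=Z^\circ(y_j)-Z^\circ(y_{j-1})$ are independent and centered, and
$$\operatorname{Var}Z^\circ(y)=pE[w_1^2I\{Y_1\le y\}].$$
The number $N_j$ of these points with $Y_i$ in the $j$th cell is Poisson with mean $p/n\le1$, and
$$|Z^\circ(y)-Z^\circ(y_j)|\le M(N_j+1),\qquad y_{j-1}\le y\le y_j.\tag{3.9}$$
In particular $E\xi_j^{24}\le C$. Also $\max_jN_j\preceq\log n$ by (2.2).

Theorem B now gives $Z^\circ(y_j)=W(T_j)$, where $T_j=\tau_1+\dots+\tau_j$, $ET_j=\operatorname{Var}Z^\circ(y_j)$ and $E\tau_j^{12}\le C$. In the expansion of $E(\sum_j(\tau_j-E\tau_j))^{12}$, every nonzero term involves at most six distinct indices, so this moment is at most $Cn^6$. By Doob's inequality,
$$P\Big\{\max_j|T_j-ET_j|>n^{2/3}\Big\}\le Cn^6/n^8=Cn^{-2}.$$
For $y_{j-1}\le y\le y_j$ we have $|ET_j-v(y)|\le M^2+Mna^2$. Outside the event just bounded, the times $T_j$ and $v(y)$ therefore lie in $[0,Cn]$ and differ by at most $C(na^2+n^{2/3})$. By (2.4),
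$$\max_j\ \sup_{y_{j-1}\le y\le y_j}|Z^\circ(y_j)-W(v(y))|\preceq\Delta_n.$$
Together with (3.8) and (3.9), this proves the lemma. ∎

*Proof of Theorem 3.1.* Take $p=n$ and $w_i=K((x-X_i)/a)$, so that $Z$ becomes $Z_n=na(h_n-h_{(n)})$. The weights are bounded, and $E|w_i|\le Ca$. With $s_n=(na\kappa g(x))^{1/2}$, conditions (3.2) and (3.3) give, uniformly in $y$,
$$nE[w_1^2I\{Y_1\le y\}]=na\int K^2(u)h(y,x-au)\,du=s_n^2m(y)+O(na^2).$$
Apply Lemma 3.1 with $v=s_n^2m$. For the Wiener process $W_n(t)=W(s_n^2t)/s_n$, $0\le t\le1$, we obtain
$$\|Z_n/s_n-W_n\circ m\|\preceq\varepsilon_n.\tag{3.10}$$
By (2.3) it follows that $\|Z_n/s_n\|\preceq(\log n)^{1/2}$, and in particular
$$|g_n-g_{(n)}|\preceq(\log n/(na))^{1/2}.\tag{3.11}$$

When $g_n\ne0$, the definitions give the identity
$$\beta_n=\sigma\,\frac{g(x)}{g_n}\cdot\frac{Z_n-m_{(n)}Z_n(\infty)}{s_n}.$$
Here $|g_{(n)}-g(x)|\le\rho_n\to0$ and $\|m_{(n)}-m\|\le C\rho_n$. So (3.10) and (3.11) imply
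$$\Big\|\beta_n-\sigma\frac{g(x)}{g_{(n)}}\big(W_n\circ m-m_{(n)}W_n(1)\big)\Big\|\preceq\varepsilon_n+\frac{\log n}{(na)^{1/2}}\le C\varepsilon_n.\tag{3.12}$$
Replacing $g_{(n)}$ by $g(x)$ and $m_{(n)}$ by $m$ costs at most $C\rho_n\|W_n\|\preceq\rho_n(\log n)^{1/2}$. This proves (3.6) with $B_n(t)=W_n(t)-tW_n(1)$. The remaining assertions follow from (3.6), (3.5) and $\min(1,t)\le t^{1/2}$. ∎

**Example 3.1.** Let $X$ be standard normal, let $Y$ be uniform on $[0,1]$ and independent of $X$, and take
$$x=0,\qquad a_n=n^{-1/6},\qquad K(u)=\tfrac18(1+|u|)^{-5/4}.$$
All the hypotheses of Theorem 3.1 of [12] hold, and the rate stated there is $O(n^{-1/12}\log n)$. With $\Phi$ the standard normal distribution function, that theorem would give
$$P\{\beta_n(1/2)\le\sigma/2\}=\Phi(1)+O(n^{-1/12}\log n).$$
But $m_{(n)}=m$ here, so by (3.12) this probability is $\Phi(g_{(n)}/g(0))+O(n^{-1/12}\log n)$. The two expressions are incompatible, because for some $c>0$
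$$g(0)-g_{(n)}\ge(g(0)-g(1))\int_{|u|>1/a}K(u)\,du\ge cn^{-1/24}.$$

## 4. Nearest-Neighbor Type Estimator

In this section we assume
$$g(x)>0,\text{ and (3.2) holds for }u\text{ in a neighborhood of }x,\tag{4.1}$$
$$K\text{ has bounded support and }\int K(u)\,du=1,\tag{4.2}$$
$$K\text{ is Lipschitz}.\tag{4.3}$$
These follow from conditions (4.1)–(4.6) of [12] and the normalization $\int K=1$, which is used there as well. Their condition on $K''$ is not needed.

**Theorem 4.1.** *Under (4.1)–(4.3) and (3.4) there are Brownian bridges $B_n$ such that*
$$P\Big\{\sup_y|\gamma_n(y)-\kappa^{1/2}B_n(m(y\mid x))|>C\varepsilon_n\Big\}\le Cn^{-2}.$$

We compare $k_n$ with the kernel estimator formed from the sample $(Y_i,G(X_i))$ at the point $G(x)$:
$$\tilde m_n(y)=\frac{\sum_{i\le n}w_iI\{Y_i\le y\}}{\sum_{i\le n}w_i},\qquad w_i=K\Big(\frac{G(x)-G(X_i)}a\Big).$$
The variable $G(X)$ is uniform, and $0<G(x)<1$. For this sample and $t$ near $G(x)$, the roles of $g(t)$ and $h(y,t)$ are played by $1$ and $m(y\mid G^{-1}(t))$. By (4.1) they satisfy the local form of (3.2). For large $n$ the centering of $\tilde m_n$ is exactly $k_{(n)}$, and (3.5) gives $\|k_{(n)}-m\|\le Ca$. Thus Theorem 3.1 applies to $\tilde\beta_n=(na)^{1/2}(\tilde m_n-k_{(n)})$ and gives
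$$\|\tilde\beta_n-\kappa^{1/2}B_n\circ m\|\preceq\varepsilon_n.\tag{4.4}$$
Since $na^3\ge\log n$, it follows that
$$\|\tilde m_n-m\|\preceq a+(\log n/(na))^{1/2}\le2a.\tag{4.5}$$

**Lemma 4.1.** *Under the conditions of Theorem 4.1, $\|\gamma_n-\tilde\beta_n\|\preceq(a\log n)^{1/2}$.*

*Proof.* Write the NN weights as $w_i+d_i$. Since $\sum w_i(I\{Y_i\le y\}-\tilde m_n(y))=0$, we have
$$k_n-\tilde m_n=\frac{R}{\sum(w_i+d_i)},\qquad R(y)=\sum d_i\big(I\{Y_i\le y\}-\tilde m_n(y)\big),\tag{4.6}$$
whenever both sums of weights are nonzero.

Let $\eta=(\log n/n)^{1/2}$, and note that $\eta=o(a)$. By the Dvoretzky–Kiefer–Wolfowitz inequality [9], $P\{\|G_n-G\|>t\}\le Ce^{-2nt^2}$. This and (3.11) show that, for a suitable $C$, the event
$$\|G_n-G\|\le C\eta,\qquad\sum w_i\ge3na/4$$
has probability at least $1-Cn^{-2}$. It depends only on the $X_i$, and we work on it from now on.

By (4.3), $|d_i|\le C\eta/a$. By (4.2), $d_i=0$ unless $|G(X_i)-G(x)|\le Ca$, and the bound on $G_n-G$ shows that there are at most $Cna$ such indices. Hence
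$$\sum|d_i|\le Cn\eta,\qquad\sum d_i^2\le Ca^{-1}\log n,\qquad\sum(w_i+d_i)\ge na/2.\tag{4.7}$$

At the endpoints of the cells write
$$R(y_j)=\sum d_i\big(I\{Y_i\le y_j\}-m(y_j\mid X_i)\big)+\sum d_i\big(m(y_j\mid X_i)-\tilde m_n(y_j)\big),$$
summing over the indices with $d_i\ne0$. Given the $X_i$, the first sum has independent centered terms. By (2.1) and (4.7), its largest absolute value over $j$ is $\preceq a^{-1/2}\log n$. In the second sum $|m(y_j\mid X_i)-m(y_j)|\le Ca$. By (4.5) and (4.7), its largest absolute value is therefore $\preceq na\eta$.

Finally, $R$ is a step function to which $Y_i$ contributes the jump $d_i-w_i\sum_l d_l/\sum_l w_l$, and these jumps are bounded by $C$. By (2.2), the largest number of observations in a cell is $\preceq\log n$. Using $na^3\ge\log n$ again, we get
$$\|R\|\preceq a^{-1/2}\log n+na\eta+\log n\le3na\eta.$$
By (4.6) and (4.7), $\|k_n-\tilde m_n\|\preceq\eta$. Multiplying by $(na)^{1/2}$ proves the lemma. ∎

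*Proof of Theorem 4.1.* Combine (4.4) and Lemma 4.1. ∎

## 5. Limit Points of Conditional Empirical Processes

Let $r(t)=\inf\{y:m(y)\ge t\}\in[-\infty,\infty]$ for $0\le t\le1$. Since $m$ is continuous, $m(r(t))=t$. Put $L_n=\log\log n$ and $\mathbf H=\{f\in\mathbf S:f(1)=0\}$.

**Theorem 5.1.** *Assume (4.1) and (4.2), and let $a_n=n^{-\mu}$ with $0<\mu<1/3$.*

(i) *If $K$ has bounded variation, then with probability one the sequence $(2\sigma^2L_n)^{-1/2}\beta_n\circ r$ is relatively compact in the supremum norm, and its set of limit points is $\mathbf H$.*

(ii) *If $K$ is Lipschitz, the same holds for $(2\kappa L_n)^{-1/2}\gamma_n\circ r$.*

The regularity of $K$ assumed here is also used in [12], through their Lemmas 3.2 and 4.2. We need neither their Hölder condition (5.2) nor their further restriction on $\mu$. Since $\sup_{f\in\mathbf H}\|f\|=1/2$, the theorem has the following consequence.

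**Corollary 5.1.** *In cases (i) and (ii), respectively, almost surely*
$$\limsup_nL_n^{-1/2}\|\beta_n\|=(\kappa/(2g(x)))^{1/2},\qquad\limsup_nL_n^{-1/2}\|\gamma_n\|=(\kappa/2)^{1/2}.$$

Here Theorems 3.1 and 4.1 show that composition with $r$ changes the norms by $o(1)$ almost surely.

*Proof of Theorem 5.1.* Part (ii) follows from Lemma 4.1, the Borel–Cantelli lemma, and part (i) applied to $\tilde\beta_n$.

For (i), keep the notation of the proof of Theorem 3.1, and put $b_n=s_n(2L_n)^{1/2}$ and $\zeta_n=Z_n\circ r/b_n$. By (3.7) and (3.10), almost surely and uniformly in $t$,
$$(2\sigma^2L_n)^{-1/2}\beta_n(r(t))=\zeta_n(t)-t\zeta_n(1)+o(1).$$
The continuous map $f(t)\mapsto f(t)-tf(1)$ takes $\mathbf S$ onto $\mathbf H$. It is therefore enough to show that almost surely $\operatorname{dist}(\zeta_n,\mathbf S)\to0$ and every $f\in\mathbf S$ is a limit point of $\zeta_n$.

*Two inequalities.* For any $Z$ as in Lemma 3.1, that lemma and (2.3) give
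$$P\{\|Z\|>\lambda(2pEw_1^2)^{1/2}+C\Delta_n\}\le2e^{-\lambda^2}+Cn^{-2}.\tag{5.1}$$
Let $n/2\le l\le n$. Then $Z_n-Z_l$ is the sum of two such processes. One has $n-l$ terms with weights $K((x-X_i)/a_n)$. The other has $l$ terms with weights $K((x-X_i)/a_n)-K((x-X_i)/a_l)$. By Fubini's theorem,
$$\int|K(u/a_n)-K(u/a_l)|\,du\le(a_l-a_n)\int|t|\,|dK(t)|\le Ca_n(n-l)/n.$$
So $pEw_1^2\le Ca_n(n-l)$ for both processes, and
$$P\{\|Z_n-Z_l\|>C\lambda(a_n(n-l))^{1/2}+C\Delta_n\}\le4e^{-\lambda^2}+Cn^{-2}.\tag{5.2}$$
Note that $\Delta_n=o(b_n)$.

*The distance to $\mathbf S$.* Fix $1<c<3/2$ and let $n_\nu=\lfloor c^\nu\rfloor$. Theorem C, (3.10) and the Borel–Cantelli lemma give $\operatorname{dist}(\zeta_{n_\nu},\mathbf S)\to0$ almost surely.

In $[n_\nu,n_{\nu+1})$ mark the integers $n_\nu+j\lceil n_\nu/\nu^2\rceil$, $j\ge0$. For large $\nu$ there are at most $\nu^2$ of them. For $n$ in this block, let $n'$ be the largest marked integer not exceeding $n$. Then $n-n'\le n/\nu^2$ and $\log n\le\nu$. So (5.2) with $\lambda^2=2\log n$ gives $\|Z_n-Z_{n'}\|=o(b_n)$ almost surely.

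Next apply (5.2) to each pair $(n',n_\nu)$, with $\lambda^2=4\log\nu$. The probabilities are summable over all marked integers. Since $n'-n_\nu\le2(c-1)n'$ and $\log\nu\sim L_n$, we obtain
$$\limsup_n\|Z_n-Z_{n_\nu}\|/b_n\le C(c-1)^{1/2}\quad\text{a.s.},$$
with $C$ independent of $c$. Now $b_{n_\nu}\le b_n$, and $\theta\mathbf S\subset\mathbf S$ for $0\le\theta\le1$. Hence $\limsup_n\operatorname{dist}(\zeta_n,\mathbf S)\le C(c-1)^{1/2}$. Let $c$ decrease to $1$ along a sequence.

*The limit points.* Now let $n_\nu=\nu^{2\nu}$, and form $\zeta_\nu^*$ from $\zeta_{n_\nu}$ by deleting the first $n_{\nu-1}$ centered summands. The processes $\zeta_\nu^*$ are independent. By (5.1), outside events of probability at most $Cn_\nu^{-2}$,
$$\|\zeta_{n_\nu}-\zeta_\nu^*\|\le C\big((n_{\nu-1}/n_\nu)\log n_\nu\big)^{1/2}+C\varepsilon_{n_\nu}\to0.\tag{5.3}$$
Let $\delta>0$, and let $f\in\mathbf S$ satisfy $\int_0^1(f')^2<1$. Theorem C, (3.10) and (5.3) give, for large $\nu$,
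$$P\{\|\zeta_\nu^*-f\|<2\delta\}\ge(2\nu\log\nu)^{-1}-Cn_\nu^{-2}.$$
The sum over $\nu$ diverges. By the second Borel–Cantelli lemma and (5.3), almost surely $\|\zeta_{n_\nu}-f\|<3\delta$ infinitely often. Countably many such $f$ are dense in $\mathbf S$, and taking $\delta=1,1/2,1/3,\dots$ completes the proof. ∎
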